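# On the Order of Convergence of Bilevel Decomposition Without the Strong LICQ

Claude

*Autonomous unpublished manuscript*

A bilevel decomposition algorithm (BDA) for a partially separable nonlinear program fixes the global variables and a barrier parameter, solves the subproblems exactly, and moves according to what they report. We ask how fast it can converge to a minimizer that satisfies the linear independence constraint qualification (LICQ), strict complementarity, and second-order sufficiency, but not the strong LICQ. First, we give a BDA that converges with R-order $\sqrt2$ when started near the central path with a small barrier parameter. It solves each subproblem once per iteration and uses only first and second derivatives of the optimal value function, including one mixed derivative in the barrier parameter. Second, we show that quadratic convergence cannot be guaranteed. Every deterministic method that sees first derivatives and the Hessian of the Lagrangian only at exact primal-dual solutions of the barrier subproblems has R-order at most $2\cos(\pi/9)\approx1.88$ on some convex problem in three variables. Among one-point schemes, whose steps and guarantees depend only on the latest report, the order $\sqrt2$ is optimal. We do not determine the best order for methods with memory.

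*Key words:* bilevel decomposition; barrier methods; order of convergence; lower bounds

*MSC2000 subject classification:* Primary: 49M27; secondary: 90C30, 90C51, 90C60

## 1. Introduction.

This paper concerns the *partially separable nonlinear program* (PSP)

$$\min_{x,y_1,\dots,y_K}\ \sum_{j=1}^K F_j(x,y_j)\quad\text{s.t.}\quad c_j(x,y_j)\ge0,\quad j=1,\dots,K, \tag{1}$$

with *global* variables $x\in\mathbb R^n$ and *local* variables $y_j$. The functions are smooth and need not be convex.

DeMiguel and Nogales [3] compare two ways of exploiting this structure. A *Schur interior-point method* (SIPM) applies Newton's method to the whole problem and distributes the linear algebra. A *bilevel decomposition algorithm* (BDA) sends a value of $x$ and a barrier parameter to each subsystem, which solves its own problem by any method and returns derivatives of the optimal value. The appeal of a BDA is that the master never interferes with the subproblem solvers.

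The local theory of both methods is simplest under the *strong LICQ* (SLICQ), which asks that the gradients of the active constraints with respect to the local variables be independent. The SLICQ fails whenever the minimizer lies on a kink of an optimal value function or on the boundary of its domain. DeMiguel and Nogales show that a modified SIPM converges quadratically without it. Their superlinear result for a BDA, which takes one Newton step per subproblem, still requires it.

Less is known about BDAs that solve the subproblems exactly. DeMiguel and Murray [2] prove superlinear convergence for a fixed smoothing parameter. Tu et al. [12] and Lou et al. [8] drive the barrier parameter to zero, and Lou et al. obtain a superlinear rate without the SLICQ by adding an extrapolation step. As we understand it, that step is a Newton step for the integrated system in all primal and dual variables, so its iterates need not solve the subproblems.

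If there are no local variables, the master objective is the classical logarithmic barrier function. There, the first Newton step after a reduction of the parameter is known to be poor (M. H. Wright [14]). Superlinear convergence can be recovered by taking several steps per parameter value (S. J. Wright [15]). Extrapolation followed by one correction gives a two-step order close to $4/3$, and higher derivatives improve on this (Dussault [4, 5]).

We ask the following question. *If the SLICQ fails and the subproblems are always solved exactly, what order of convergence is possible per round of subproblem solves?* We make two contributions, both under the standard assumptions of §2.

The first is an algorithm of R-order $\sqrt2$, started near the central path (Theorem 4.1). It differs from Newton's method with extrapolation in one respect. The component of the Newton step along the large eigenvalues of the master Hessian is multiplied by the ratio of the new barrier parameter to the old one. To our knowledge, it is the first BDA shown to converge superlinearly without the SLICQ while using only derivatives of the optimal value function and one solve per parameter value. Extrapolation goes back to Fiacco and McCormick [7], and the splitting of barrier Hessians to Murray [9] and M. H. Wright [13].

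The second contribution is a pair of lower bounds. No deterministic method can guarantee an R-order above $2\cos(\pi/9)$, even if it stores all past reports and each report contains the full Newton matrix at the subproblem solution (Theorem 5.1). The modified SIPM converges quadratically on the same problems, so the loss comes from the bilevel form itself. For one-point schemes, defined in §5.4, the optimal order is exactly $\sqrt2$ (Theorem 5.2). The proofs use the adversary technique of Brent et al. [1] and Nemirovsky and Yudin [10]. The distinction between methods with and without memory is that of Traub [11].

Section 2 fixes the notation, and §3 describes BDAs and the difficulty with the Newton step. The new algorithm is analyzed in §4, and the lower bounds are proved in §5. Section 6 lists what remains open.

## 2. Notation and assumptions.

We stack the subsystems and introduce slack variables:

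$$\min_{x,y,r}\ F(x,y)\quad\text{s.t.}\quad c(x,y)-r=0,\quad r\ge0. \tag{2}$$

For $K>1$, the subproblem of §3 splits into $K$ parts, and the derivatives of its optimal value are sums over these parts.

Let $\sigma$ be the multiplier vector, $z=(x,y)$, $w=(x,y,r,\sigma)$, $R=\operatorname{diag}(r)$, and $\Sigma=\operatorname{diag}(\sigma)$. We call $(x,y,r)$ the *primal part* of $w$. The vector of ones is $\mathbf 1$, and inverses of vectors are taken componentwise. Define

$$\Phi(w)=\big(\nabla_xF-\nabla_xc^T\sigma,\ \ \nabla_yF-\nabla_yc^T\sigma,\ \ c-r,\ \ R\sigma\big),$$

and let $J(w)$ be the Jacobian of $\Phi$.

Fix a Karush-Kuhn-Tucker (KKT) point $w^*$ with active set $I$. Let $A=(A_x\ \ A_y)$ be the Jacobian of $c_I$ at $z^*$, and let $H$ be the Hessian of the Lagrangian $F-\sigma^Tc$ with respect to $z$ at $w^*$.

ASSUMPTION A.1. *The second derivatives of $F$ and $c$ are Lipschitz continuous near $z^*$.*

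ASSUMPTION A.2 (LICQ). *The matrix $A$ has full row rank.*

ASSUMPTION A.3 (strict complementarity). *We have $\sigma_I^*>0$.*

ASSUMPTION A.4 (second-order sufficiency). *The matrix $H$ is positive definite on the null space of $A$.*

The SLICQ, which we do not assume, says that $A_y$ has full row rank. Let the $d$ columns of $V$ be an orthonormal basis of the null space of $A_y^T$, and put

$$N=A_x^TV .$$

The SLICQ is the case $d=0$. By A.2, the $d$ columns of $N$ are independent.

Under A.1–A.4, the matrix $J^*=J(w^*)$ is nonsingular (Fiacco and McCormick [7, Theorem 14], El-Bakry et al. [6, Proposition 4.1]). Hence $\Phi$ has, on a small ball $\mathcal U$ about $w^*$, an inverse with Lipschitz derivative. For $(g,\mu)$ near zero we put

$$w(g,\mu)=\Phi^{-1}(g,0,0,\mu\mathbf 1) \tag{3}$$

and denote its $x$-component by $X(g,\mu)$. The curve $X(0,\mu)$ is the central path. If $\mu>0$, then $r>0$ and $\sigma>0$ at $w(g,\mu)$, by A.3.

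The letters $C$ and $\gamma$ denote positive constants that may change from line to line. A sequence converges with *R-order at least* $\omega$ if, for some $\gamma$, its errors are eventually at most $\exp(-\gamma\omega^k)$.

## 3. BDAs with exact subproblem solves.

### 3.1. The optimal value function.

For given $x$ and $\mu>0$, the *subproblem* is

$$G(x,\mu)=\min_y\ F(x,y)-\mu\sum_i\log c_i(x,y). \tag{4}$$

Its KKT conditions are the last three blocks of the equation $\Phi(w)=(g,0,0,\mu\mathbf 1)$. The first block then defines $g$. Without the SLICQ, the Newton matrix of the subproblem is singular at $w^*$. Nevertheless, $G$ is well behaved for positive $\mu$.

PROPOSITION 3.1. *Let A.1–A.4 hold and let $\mathcal U$ be small enough. For each $x$ and $\mu>0$, the subproblem has at most one KKT point with $w\in\mathcal U$. Such a point is a strict local minimizer and is continuously differentiable in $(x,\mu)$. If $G$ is the corresponding value, then $\nabla_xG=g$, the matrix $S=\nabla^2_{xx}G$ is nonsingular, and*

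$$S^{-1}=\partial_gX(g,\mu),\qquad v:=-S^{-1}\partial_\mu\nabla_xG=\partial_\mu X(g,\mu). \tag{5}$$

PROOF. Subtract the KKT conditions at two such points. This gives

$$\bar H\Delta y=\bar A^T\Delta\sigma,\qquad \bar A\Delta y=\Delta r,\qquad \bar\Sigma\Delta r+\bar R\Delta\sigma=0,$$

where $\bar H,\bar A,\bar\Sigma,\bar R$ are the averages of $\nabla^2_{yy}(F-\sigma^Tc)$, $\nabla_yc$, $\Sigma$, and $R$ along the segment joining the points. Therefore

$$(\bar H+\bar A^T\bar R^{-1}\bar\Sigma\bar A)\Delta y=0 .$$

By A.4 and Finsler's lemma, $H_{yy}+tA_y^TA_y$ is positive definite for some $t>0$. By A.3, the active diagonal entries of $\bar R^{-1}\bar\Sigma$ exceed $t$ when $\mathcal U$ is small, and the other diagonal entries are positive. So the matrix in the last display is positive definite, and the two points coincide.

For a segment of length zero, this matrix is the Hessian of the objective in (4). This proves strict minimality, and differentiability follows from the implicit function theorem. The envelope formula gives $\nabla_xG=g$. Finally, differentiating $X(\nabla_xG(x,\mu),\mu)=x$ gives (5). □

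We assume that the subproblem solver returns this solution whenever it exists. That is automatic if $F$ is convex in $y$ and the $c_i$ are concave in $y$. The mixed derivative in (5) costs one more solve with the matrix used to compute $S$.

### 3.2. The Newton rule.

Let $p=-S^{-1}g$ be the Newton step for the master problem $\min_xG(x,\mu)$, and let $\mu^+=\theta\mu$ be the next barrier parameter. Newton's method with extrapolation sets

$$x^+=x+(\mu^+-\mu)v+p. \tag{6}$$

By (5) and Taylor's theorem, $x^+=X(0,\mu^+)+O((\|g\|+\mu)^2)$ for $0<\theta\le1$. Under the SLICQ, $\partial_gX(0,0)$ is nonsingular (see Proposition 4.1). The next gradient is then also $O((\|g\|+\mu)^2)$, and the choice $\mu^+=\mu^2$ gives quadratic convergence.

To see what goes wrong otherwise, consider the problem

$$\min\ x\quad\text{s.t.}\quad x-y\ge0,\quad x+y\ge0. \tag{7}$$

Here $G=x-2\mu\log x$. In terms of $t=x/(2\mu)$, the central path is $t=1$, and (6) becomes

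$$t^+-1=(t-1)(1-t/\theta).$$

Thus the central path repels the iterates for every fixed $\theta<1/2$.

## 4. A damped BDA.

### 4.1. The algorithm.

Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors of $S$ whose eigenvalues have modulus at most $\mu^{-1/2}$. We replace (6) with

$$x^+=x+(\mu^+-\mu)v+\Pi p+\theta(I-\Pi)p. \tag{8}$$

In example (7), near the central path and for small $\mu$, this gives $1-t^+=(1-t)^2$ for every $\theta$. The method is stated in Figure 1. It needs neither the active set nor the number $d$.

We call $(x,\mu)$ *centered* if the subproblem has a KKT point in $\mathcal U$ and

$$\|g\|\le\mu^{\sqrt2-1},\qquad\|S^{-1}g\|\le\mu. \tag{9}$$

Points on the central path are centered, and the master can check both inequalities.

> **Initialization:** Choose a centered pair $(x_0,\mu_0)$ and set $k\leftarrow0$.
>
> **Repeat**
>
> (i) **Solve subproblems:** Solve (4) at $(x_k,\mu_k)$ and evaluate $\nabla_xG$, $\nabla^2_{xx}G$, and $\partial_\mu\nabla_xG$.
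>
> (ii) **Parameter update:** Set $\mu_{k+1}=\mu_k^{\sqrt2}\log(1/\mu_k)$.
>
> (iii) **Master step:** Compute $x_{k+1}$ from (8) and set $k\leftarrow k+1$.
>
> **Until convergence**

FIGURE 1. Damped BDA.

### 4.2. Estimates near the minimizer.

Put $P=\partial_gX(0,0)$ and $v^*=\partial_\mu X(0,0)$. The first proposition shows that the primal error is controlled by $Pg$ and $\mu$, and not by the whole gradient $g$.

PROPOSITION 4.1. *Under A.1–A.4, the matrix $P$ is symmetric and positive semidefinite, its null space is the range of $N$, and $N^Tv^*=V^T(\sigma_I^*)^{-1}$. Let $w=w(g,\mu)$ with $\mu>0$, and put*

$$\delta=\|Pg\|+\mu,\qquad\nu=\|g\|+\mu .$$

*The following estimates hold when $\nu$ is small.*

(a) *The primal part of $w-w^*$ is $O(\delta)$, and $x-x^*=Pg+\mu v^*+O(\delta\nu)$. If $g=g'+N\beta$, then $\sigma_I-\sigma_I^*=-V\beta+O(\|g'\|+\delta)$.*

(b) *For every $b\in\mathbb R^n$, the primal part of $(\partial_gw)b$ is $O(\|Pb\|+\delta\|b\|)$, and*

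$$S^{-1}b=Pb+O(\delta\|b\|+\nu\|Pb\|).$$

(c) *We have $N^T(x-x^*)=V^Tr_I+O(\delta^2)$. Every direction with $\Delta r=\nabla c(z)\Delta z$ satisfies $N^T\Delta x=V^T\Delta r_I+O(\delta\|\Delta z\|)$.*

PROOF. Let $J^*\Delta w=(b,0,0,0)$, so that $\Delta x=Pb$. By A.3, we have $\Delta r_I=0$ and $\Delta\sigma_i=0$ for $i\notin I$. The remaining equations give

$$H\Delta z-A^T\Delta\sigma_I=(b,0),\qquad A\Delta z=0 .$$

Hence $P$ is symmetric and $b^TPb=\Delta z^TH\Delta z\ge0$. If $Pb=0$, then $\Delta z=0$ by A.4, so that $\Delta\sigma_I=-V\beta$ and $b=N\beta$ for some $\beta$. Conversely, for $b=N\beta$ the solution has zero primal part and $\Delta\sigma_I=-V\beta$. In particular, the primal part of $\Delta w$ is a linear function of $b$ that vanishes on the null space of $P$, so it is $O(\|Pb\|)$.

The system $J^*\Delta w=(0,0,0,\mathbf 1)$ gives $A\Delta z=\Delta r_I=(\sigma_I^*)^{-1}$. Multiplying by $V^T$ yields the formula for $N^Tv^*$.

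Now let $u$ and $\Delta u$ be the primal parts of $w-w^*$ and of an arbitrary vector $\Delta w$. Because $\Phi$ is affine in $\sigma$, Assumption A.1 gives

$$(J(w)-J^*)\Delta w=O\big(\|u\|\,\|\Delta w\|+\|\sigma-\sigma^*\|\,\|\Delta u\|\big). \tag{10}$$

Integrating (10) along the segment from $w^*$ to $w$, and using $w-w^*=O(\nu)$, we obtain

$$w-w^*=(J^*)^{-1}(g,0,0,\mu\mathbf 1)+O(\nu\|u\|).$$

Thus $\|u\|\le C\delta+C\nu\|u\|$. So $u=O(\delta)$, and (a) follows.

The vector $\Delta w=(\partial_gw)b$ solves $J(w)\Delta w=(b,0,0,0)$ and is $O(\|b\|)$. By (10),

$$\Delta w=(J^*)^{-1}(b,0,0,0)+O(\delta\|b\|+\nu\|\Delta u\|).$$

Taking primal parts and absorbing the last term proves the first claim of (b). The second follows from the same equation and (5).

Part (c) follows from (a), Taylor's theorem, and the relations $r_I=c_I(z)$, $c_I(z^*)=0$, and $V^TA=(N^T\ \ 0)$. □

The step (8) is a convex combination of an estimate of $x^*$ and an estimate of the current point of the central path:

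$$x^+=(1-\theta)\hat x+\theta x^c,\qquad \hat x=x-\mu v+\Pi p,\qquad x^c=x+p .$$

Both estimates are more accurate in the directions of $N$ than in the other directions.

PROPOSITION 4.2. *Let A.1–A.4 hold, let $(x,\mu)$ be centered with $\mu$ small, and put $\varepsilon=\mu^{\sqrt2-1}$. Then $\delta\le3\mu$, and*

$$\hat x-x^*=O(\mu\varepsilon),\qquad N^T(\hat x-x^*)=O(\mu^2), \tag{11}$$

$$x^c-x^*-\mu v^*=O(\mu\varepsilon),\qquad N^T(x^c-x^*-\mu v^*)=O(\mu\varepsilon^2). \tag{12}$$

PROOF. We have $\nu\le2\varepsilon$, and Proposition 4.1(b) gives $S^{-1}g=Pg+O(\delta\varepsilon)$. By (9), $\delta\le2\mu+C\delta\varepsilon$, and so $\delta\le3\mu$.

Proposition 4.1(b) also gives $S^{-1}=P+O(\varepsilon)$ and $S^{-1}N=O(\mu)$. The symmetric matrix $S^{-1}$ therefore has $n-d$ eigenvalues bounded away from zero and $d$ eigenvalues that are $O(\mu)$. For small $\mu$, the threshold in the definition of $\Pi$ separates the two groups. Hence

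$$(I-\Pi)S^{-1}=O(\mu),\qquad \Pi S=O(1),\qquad \Pi N=(\Pi S)(S^{-1}N)=O(\mu). \tag{13}$$

The first estimate in (12) follows from $p=-Pg+O(\mu\varepsilon)$ and Proposition 4.1(a). Next,

$$\hat x=x^c-\mu v-(I-\Pi)p ,$$

where $v=v^*+O(\varepsilon)$ and, by (13), $(I-\Pi)p=O(\mu\varepsilon)$. This gives the first estimate in (11).

For the second estimate in (11), take $\Delta w=-\mu\,\partial_\mu w$. This vector is $O(\mu)$ and has $\Delta x=-\mu v$. For $i\in I$, we have $r_i=\mu/\sigma_i$ and $\sigma_i\Delta r_i+r_i\Delta\sigma_i=-\mu$. Thus

$$r_i+\Delta r_i=-r_i\Delta\sigma_i/\sigma_i=O(\mu^2).$$

Proposition 4.1(c) now gives $N^T(x-\mu v-x^*)=O(\mu^2)$. Also $N^T\Pi p=(\Pi N)^Tp=O(\mu^2)$, by (9) and (13).

For the second estimate in (12), take $\Delta w=-(\partial_gw)g$. It has $\Delta x=p$, and its primal part is $O(\mu)$ by Proposition 4.1(b). Since $\mu\le\varepsilon^2$, Taylor's theorem gives

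$$\sigma+\Delta\sigma=\sigma(0,\mu)+O(\varepsilon^2)=\sigma^*+O(\varepsilon^2).$$

For $i\in I$, we have $\sigma_i\Delta r_i+r_i\Delta\sigma_i=0$. Hence

$$r_i+\Delta r_i=\mu\,\frac{2\sigma_i-\sigma_i^*}{\sigma_i^2}+O(\mu\varepsilon^2)=\frac{\mu}{\sigma_i^*}-\mu\,\frac{(\sigma_i-\sigma_i^*)^2}{\sigma_i^*\sigma_i^2}+O(\mu\varepsilon^2)=\frac\mu{\sigma_i^*}+O(\mu\varepsilon^2).$$

Proposition 4.1(c) and the formula for $N^Tv^*$ complete the proof. □

The next result converts an error in $x$ into a bound on the gradient. It also shows that the subproblem at the new point has a solution, which is not automatic without the SLICQ.

PROPOSITION 4.3. *Let A.1–A.4 hold. Suppose that $x=x^*+\mu v^*+e$, where $\|e\|\le\mu$ and $\|N^Te\|\le t\mu$. If $\mu>0$ and $t\ge0$ are small enough, then $x=X(g,\mu)$ for some $g$ with*

$$\|g\|\le C(t+\mu),\qquad\|S^{-1}g\|\le\|e\|+C\mu(t+\mu).$$

PROOF. Let the columns of $Z$ be an orthonormal basis of the range of $P$, so that $(Z\ \ N)$ is nonsingular. The matrices $B_1=Z^TPZ$ and $B_2=V^T(\Sigma_I^*)^{-2}V$ are positive definite. Consider $g=Z\alpha+N\beta$ in the set

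$$\|\alpha\|\le2\|B_1^{-1}\|\mu,\qquad\|\beta\|\le C_2(t+\mu).$$

On this set $\delta=O(\mu)$. Put $E=X(g,\mu)-x^*-\mu v^*$. By Proposition 4.1(a) and (c),

$$Z^TE=B_1\alpha+O(\mu\nu),$$

$$\mu^{-1}N^TE=V^T\big(\sigma_I^{-1}-(\sigma_I^*)^{-1}\big)+O(\mu)=B_2\beta+O(\mu+\|\beta\|^2).$$

The implied constants do not depend on $C_2$, provided that $C_2(t+\mu)$ is small. The equation $E=e$ is therefore a fixed-point equation

$$\alpha=B_1^{-1}\big(Z^Te+O(\mu\nu)\big),\qquad\beta=B_2^{-1}\big(\mu^{-1}N^Te+O(\mu+\|\beta\|^2)\big)$$

with a continuous right-hand side. Choose $C_2$ large and then $t$ and $\mu$ small. The right-hand side then maps the set into itself, and Brouwer's theorem gives a solution with $\nu\le C(t+\mu)$. Finally, Proposition 4.1(a) and (b) give $S^{-1}g=Pg+O(\mu\nu)=e+O(\mu\nu)$. □

### 4.3. Convergence.

THEOREM 4.1. *Under A.1–A.4, there are $\Gamma\ge1$ and $\bar\mu>0$ with the following property. Suppose that $(x_0,\mu_0)$ is centered, that $\mu_0\le\bar\mu$, and that*

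$$\Gamma\mu_k^{\sqrt2}\le\mu_{k+1}\le\mu_k\quad\text{for all }k .$$

*Then the iterates (8) are well defined and centered, and the subproblem solutions satisfy*

$$(x_k,y_k,r_k)-(x^*,y^*,r^*)=O(\mu_k),\qquad\sigma_k-\sigma^*=O\big(\mu_k^{\sqrt2-1}\big).$$

*In particular, for small $\mu_0$ the algorithm of Figure 1 converges to $w^*$ with R-order at least $\sqrt2$.*

PROOF. Let $(x,\mu)$ be centered, and put $e=x^+-x^*-\mu^+v^*$. Then

$$e=(1-\theta)(\hat x-x^*)+\theta(x^c-x^*-\mu v^*).$$

By Proposition 4.2,

$$\|e\|\le C\mu^{\sqrt2}\le\frac C\Gamma\,\mu^+,\qquad t:=\frac{\|N^Te\|}{\mu^+}\le C\Big(\frac{\mu^2}{\mu^+}+\varepsilon^2\Big).$$

Put $\varepsilon^+=(\mu^+)^{\sqrt2-1}$. Then $\varepsilon^+\ge\mu^{2-\sqrt2}$, and therefore

$$t\le C\big(\Gamma^{-1}+\mu^{3\sqrt2-4}\big)\,\varepsilon^+ .$$

The exponent $3\sqrt2-4$ is positive. Choose $\Gamma$ large and then $\bar\mu$ small. Proposition 4.3 applies at $(x^+,\mu^+)$ and gives $\|g^+\|\le\varepsilon^+$ and $\|(S^+)^{-1}g^+\|\le\mu^+$. So the new pair is centered, and by induction all pairs are. The error bounds follow from Proposition 4.1(a), the bound $\delta\le3\mu$, and $w-w^*=O(\nu)$.

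For small $\mu_0$, the update in Figure 1 satisfies the hypothesis. With $\ell_k=\log(1/\mu_k)$, it reads $\ell_{k+1}=\sqrt2\,\ell_k-\log\ell_k$. Thus $\ell_k\le2^{k/2}\ell_0$, and

$$2^{-k/2}\ell_k\ge\ell_0-\sum_{j\ge0}2^{-(j+1)/2}\log(2^{j/2}\ell_0).$$

The right-hand side is positive for large $\ell_0$. □

### 4.4. Discussion.

The same estimates show that example (7) is typical. Let $s=N^T(x-x^*-\mu v^*)/\mu$ be the scaled offset from the central path. At a centered pair, the proof of Proposition 4.2 gives $N^T(v-v^*)=s+O(\mu)$. Together with (12), this shows that the Newton rule (6) produces

$$s^+=(1-1/\theta)\,s+O(\varepsilon^2/\theta).$$

The damped rule (8) produces $s^+=O(\varepsilon^2+\mu/\theta)$. The damping removes the factor $1-1/\theta$, which is present on every problem that violates the SLICQ.

The order $\sqrt2$ results from two successive errors. A step of length $\mu_k$ causes an error of order $\mu_k^2$ in the directions of $N$. The exact subproblem solve converts this into a multiplier error of order $\mu_k^2/\mu_{k+1}$. The next step, of length $\mu_{k+1}$, is computed with those multipliers and so has an error of order $\mu_k^2$. We now show that an adversary can force both errors.

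## 5. Limits on the order of convergence.

### 5.1. Queries, reports, and a class of problems.

A *query* is a pair $(x,\mu)$ with $\mu>0$. The *report* at a query consists of:

- the primal-dual solution $w$ of the subproblem;
- the values and first derivatives of $F$ and $c$ at $(x,y)$;
- the Hessian of the Lagrangian at $w$.

The report determines $J(w)$, as well as $G$ and its first and second derivatives in $(x,\mu)$. A *method* is any deterministic rule that chooses the next query from the previous queries and reports.

We use the following problems with $x\in\mathbb R^2$ and $y\in\mathbb R$:

$$\min\ y\quad\text{s.t.}\quad y\ge f(x)+\varphi(x),\quad y\ge f(x)-\varphi(x). \tag{14}$$

The *base problem* has $f_0(x)=\frac12\|x\|^2-\frac12x^{(1)}$ and $\varphi_0(x)=x^{(1)}$, where $x^{(1)}$ is the first coordinate. Let $\|\cdot\|_3$ denote the supremum over $\mathbb R^2$ of all derivatives of order at most three. The class $\mathcal P$ consists of the $C^3$ pairs $(f,\varphi)$ with $\|f-f_0\|_3\le\eta$ and $\|\varphi-\varphi_0\|_3\le\eta$, where $\eta>0$ is small and fixed.

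Write $\lambda=\sigma_1-\sigma_2$, and note that $\sigma_1+\sigma_2=1$. The minimizer of (14) is given by

$$\nabla f(x^*)+\lambda^*\nabla\varphi(x^*)=0,\qquad\varphi(x^*)=0 .$$

For the base problem, this is a nonsingular affine system with solution $(0,\frac12)$. So if $\eta$ is small, every problem in $\mathcal P$ has $\|x^*\|\le\frac18$, $|\lambda^*-\frac12|\le\frac18$, and $\frac34\le\|\nabla\varphi\|\le2$. Moreover, for all $x$ and all $|\lambda|\le1$,

$$\|x-x^*\|+|\lambda-\lambda^*|\le C\big(\|\nabla f(x)+\lambda\nabla\varphi(x)\|+|\varphi(x)|\big). \tag{15}$$

The functions $f\pm\varphi$ are strongly convex, Assumptions A.1–A.4 hold, and $d=1$. The strong Mangasarian-Fromovitz condition of [3] also holds, because increasing $y$ increases both slacks. So the modified SIPM of [3, Theorem 7.1] converges quadratically on each of these problems.

At a query $(x,\mu)$, the multiplier $\lambda\in(-1,1)$ of the subproblem is determined by

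$$\varphi(x)=\mu\chi(\lambda),\qquad\chi(\lambda)=\frac{2\lambda}{1-\lambda^2}. \tag{16}$$

The report depends only on the values at $x$ of $f$, $\varphi$, $\nabla f$, $\nabla\varphi$, and $\nabla^2f+\lambda\nabla^2\varphi$. Hence **the report is unchanged if $(f,\varphi)$ is replaced with $(f-\lambda h,\varphi+h)$, where $h(x)=0$ and $\nabla h(x)=0$.**

### 5.2. Hidden curvature.

An *anchor* is a pair $(a,\lambda_a)\in\mathbb R^2\times[-1,1]$. Usually it is an earlier query point together with its multiplier. For a given problem, we measure an anchor by

$$D=\|a-x^*\|,\qquad Y=D\,|\lambda_a-\lambda^*| .$$

PROPOSITION 5.1. *There are positive constants $C$, $\gamma$, $\gamma_1\le\frac1{16}$, and $\kappa_0$, with $C\kappa_0\le\min(\eta/4,\gamma_1/2)$, for which the following holds. Let $(f,\varphi)$ be within $\eta/2$ of the base problem. Let $(a,\lambda_a)$ be an anchor, and suppose that $0<4D\le\rho\le1$ and $0<\kappa\le\kappa_0$.*

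*Then for every query $(x^+,\mu^+)$ there is a smooth function $h$ that vanishes for $\|x-x^*\|\ge\rho$ and satisfies $h(a)=0$, $\nabla h(a)=0$, and $\|h\|_3\le C\kappa$, with the following properties. Let $(x',\lambda')$ solve the problem $(f-\lambda_ah,\varphi+h)$, and let $\lambda^+$ be the multiplier of that problem at the query. Put $D^+=\|x^+-x'\|$ and $Y^+=D^+|\lambda^+-\lambda'|$. Then:*

(i) $\|x'-x^*\|\le C\kappa\rho D$;

(ii) $D^+\ge\gamma\kappa\rho\,(Y+D^2)$;

(iii) *if $\|x^+-x^*\|\le\gamma_1D$, then $Y^+\ge\gamma\kappa\rho D^2$.*

PROOF. We construct three candidates for $h$ and show that each of (ii) and (iii) excludes at most one of them. The constants $\gamma_1$ and $\kappa_0$ are taken small, in that order.

*The candidates.* Put $\hat z=(x^*-a)/D$. Let $\tau$ be a unit vector orthogonal to $\nabla\varphi(x^*)$ with $\tau^T\hat z\ge0$, and put $b=(\hat z+\tau)/\|\hat z+\tau\|$. Then $b^T\hat z=b^T\tau\ge1/\sqrt2$. The quadratic form

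$$q(\xi)=(\hat z^T\xi)(b^T\xi)-\tfrac12(b^T\hat z)(\hat z^T\xi)^2$$

has bounded coefficients and satisfies

$$q(x^*-a)=\tfrac12(b^T\hat z)D^2\ge D^2/3,\qquad\nabla q(x^*-a)=Db .$$

Consequently, whenever $\|x-x^*\|\le\gamma_1D$,

$$q(x-a)\ge D^2/4,\qquad\|\nabla q(x-a)-Db\|\le C\gamma_1D. \tag{17}$$

Fix a smooth function $\zeta$ that equals one for $\|\xi\|\le\frac12$ and zero for $\|\xi\|\ge1$. For $j\in\{-1,0,1\}$, put

$$h_j(x)=j\kappa\rho\,\zeta\big((x-x^*)/\rho\big)\,q(x-a).$$

On the support of $h_j$, the form $q$ and its first two derivatives are $O(\rho^2)$, $O(\rho)$, and $O(1)$, respectively. Hence $\|h_j\|_3\le C\kappa$.

Let $(f_j,\varphi_j)=(f-\lambda_ah_j,\varphi+h_j)$, which lies in $\mathcal P$, and let $(x_j,\lambda_j)$ be its solution. The residuals of $(x^*,\lambda^*)$ in this problem are $(\lambda^*-\lambda_a)\nabla h_j(x^*)$ and $h_j(x^*)$. By (15) and $Y\le2D$,

$$\|x_j-x^*\|+|\lambda_j-\lambda^*|\le C\kappa\rho\,(Y+D^2)\le3C\kappa\rho D. \tag{18}$$

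This proves (i). It also shows that (17) applies at each $x_j$, and that the cutoff $\zeta$ equals one near each $x_j$.

*Property (ii).* Let $i\ne j$. We have $\varphi_j(x_j)=0$, whereas

$$|\varphi_j(x_i)|=|j-i|\,\kappa\rho\,q(x_i-a)\ge\kappa\rho D^2/4 .$$

Since $\|\nabla\varphi_j\|\le2$, it follows that

$$\|x_i-x_j\|\ge\kappa\rho D^2/8. \tag{19}$$

The function $L=f_j+\lambda_a\varphi_j$ does not depend on $j$, and $\nabla L(x_i)=(\lambda_a-\lambda_i)\nabla\varphi_i(x_i)$. Put $\Psi_j=\det[\nabla L,\nabla\varphi_j]$. Then $\Psi_j(x_j)=0$, and

$$\Psi_j(x_i)=(\lambda_a-\lambda_i)(j-i)\,\kappa\rho\,\det\big[\nabla\varphi_i(x_i),\nabla q(x_i-a)\big].$$

We have $|\det[\nabla\varphi(x^*),b]|\ge\frac12$ and $\nabla\varphi_i(x_i)=\nabla\varphi(x^*)+O(\kappa)$. By (17), the last determinant therefore has modulus at least $D/4$. By (18), $D|\lambda_a-\lambda_i|\ge Y/2-D^2$. The functions $\Psi_j$ are uniformly Lipschitz on the unit ball, so

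$$\|x_i-x_j\|\ge\gamma\kappa\rho\,(Y/2-D^2).$$

Combining this with (19) and reducing $\gamma$, we get $\|x_i-x_j\|\ge2\gamma\kappa\rho(Y+D^2)$. Hence (ii) fails for at most one candidate.

*Property (iii).* Suppose that $\|x^+-x^*\|\le\gamma_1D$, and put $m_j=\varphi_j(x^+)/\chi(\lambda_j)$. On $[\frac14,\frac34]$, the function $1/\chi$ is positive and Lipschitz. Also $|\varphi_j(x^+)|\le2\|x^+-x_j\|\le4\gamma_1D$. By (17) and (18), for $i\neq j$,

$$|m_i-m_j|\ge\frac{\kappa\rho D^2}{4\chi(\lambda_i)}-C\gamma_1D\cdot\kappa\rho D\ge2\gamma\kappa\rho D^2 .$$

So at most one candidate has $|\mu^+-m_j|<\gamma\kappa\rho D^2$. Choose $j$ that violates neither this test nor (ii).

If $|\lambda^+-\lambda_j|\ge\frac18$, then $Y^+\ge D^+/8$, and (iii) follows from (ii). Otherwise $\lambda^+\in[\frac14,\frac34]$, and (16) gives

$$\gamma\kappa\rho D^2\le|\mu^+-m_j|=|\varphi_j(x^+)|\,\Big|\frac1{\chi(\lambda^+)}-\frac1{\chi(\lambda_j)}\Big|\le CY^+ .$$

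This is (iii), after reducing $\gamma$ once more. □

In what follows, the $k$th application of Proposition 5.1 uses $\kappa_k=2^{-k}\kappa_0$. The perturbations then add up to at most $\eta/2$, so the proposition remains applicable. From now on, $x_k$ denotes the $k$th query point.

### 5.3. Methods with memory.

THEOREM 5.1. *Let $\omega=2\cos(\pi/9)$, and let $(x_0,\mu_0)$ be a query with $x_0\ne0$. For every method that starts with this query, there is a problem in $\mathcal P$ that gives the same first report as the base problem and on which*

$$\|x_k-x^*\|\ge\exp(-C\omega^k)\quad\text{for all }k .$$

*The constant $C$ depends only on $x_0$ and $\eta$.*

PROOF. We construct problems $P_k\in\mathcal P$ with minimizers $x_k^*$, radii $\rho_k\le1$, and anchors with measures $D_k$ and $Y_k$, where $0<4D_k\le\rho_k$. They have two properties:

1. The problem $P_k$ reproduces the reports at queries $0,\dots,k$.
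2. Each of these queries either lies at distance at least $\rho_k$ from $x^*_k$, or is the anchor (with its multiplier).

By a *free anchor* for a radius $\rho$ we mean any point at distance $\rho/4$ from the minimizer, with $\lambda_a=0$. It has $Y\ge\frac38D$. We start with the base problem, $\rho_0=\min(1,\|x_0\|)$, and a free anchor.

Given stage $k$, the method determines the next query. There are two cases.

*Case 1: $\|x_{k+1}-x_k^*\|>\gamma_1D_k$.* Keep the problem, set $\rho_{k+1}=\gamma_1D_k$, and take a free anchor. Both properties persist.

*Case 2: $\|x_{k+1}-x_k^*\|\le\gamma_1D_k$.* Let $P_{k+1}$ be the problem given by Proposition 5.1. No earlier report changes: the queries outside the ball do not see $h$, and the report at the anchor is unchanged by §5.1. Make the new query the anchor, and set $\rho_{k+1}=D_k/2$. By (i), the minimizer moves by at most $\gamma_1D_k/2$. So the earlier queries are at distance at least $\rho_{k+1}$ from $x_{k+1}^*$, and $D_{k+1}\le\frac32\gamma_1D_k\le\rho_{k+1}/4$.

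In both cases $D_{k+1}\le D_k$, and

$$\rho_{k+1}\ge\gamma D_k,\qquad D_{k+1}\ge\gamma\kappa_k\rho_kY_k,\qquad Y_{k+1}\ge\gamma\kappa_k\rho_kD_k^2 .$$

In Case 1 these inequalities follow from $Y_k\le2D_k$, and in Case 2 from (ii) and (iii). Combining them gives

$$D_{k+3}\ge\gamma\,\kappa_{k+1}\kappa_{k+2}\,D_{k+1}^3D_k .$$

Thus $\ell_k=\log(1/D_k)$ satisfies $\ell_{k+3}\le3\ell_{k+1}+\ell_k+C(k+1)$. The shifted sequence $\tilde\ell_k=\ell_k+C(k+3)$ then satisfies $\tilde\ell_{k+3}\le3\tilde\ell_{k+1}+\tilde\ell_k$. Since $\omega^3=3\omega+1$, induction gives $\ell_k\le C\omega^k$.

The problems $P_k$ converge in $\|\cdot\|_3$ to a problem in $\mathcal P$ that reproduces every report. So the method makes the same queries on this problem. By (i), its minimizer satisfies

$$\|x^*-x_k^*\|\le\sum_{j\ge k}C\kappa_jD_j\le D_k/2 .$$

Property 2 gives $\|x_k-x_k^*\|\ge D_k$. Hence $\|x_k-x^*\|\ge D_k/2$. □

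### 5.4. One-point schemes.

The convergence proof of a path-following method usually names a test on the current data and shows that each step preserves it. We make this pattern a definition.

A *one-point scheme* on $\mathcal P$ consists of sets $\mathcal T_0,\mathcal T_1,\dots$ of query-report pairs, together with a map from each $\mathcal T_k$ to queries. For every problem in $\mathcal P$, we require that if a query and its report lie in $\mathcal T_k$, then the next query and its report lie in $\mathcal T_{k+1}$. No regularity is required of the sets or the maps.

The *guaranteed error* $E_k$ is the supremum of $\|x-x^*\|$ over all problems in $\mathcal P$ and all queries that, with their reports, lie in $\mathcal T_k$.

THEOREM 5.2. *Suppose that $\mathcal T_0$ contains a query with $x_0\ne0$ and its report for the base problem. Then the scheme satisfies*

$$E_k\ge\exp(-C\,2^{k/2})\quad\text{for all }k .$$

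*For small $\mu_0$, the damped BDA with the tests (9) is such a scheme, and it satisfies $E_k\le\exp(-\gamma\,2^{k/2})$.*

PROOF. We construct problems $P_k$, starting with the base problem, such that the $k$th query and its report for $P_k$ lie in $\mathcal T_k$. Let $t_k$ be the distance from $x_k$ to the minimizer $x_k^*$ of $P_k$. Then $E_k\ge t_k$.

If $t_k\le\frac14$, use the $k$th query as the anchor, with $\rho=1$. Otherwise use a free anchor, with $\rho=\frac14$. In either case $t_k\ge D_k\ge\min(t_k,\frac1{16})$.

The scheme determines the next query, and Proposition 5.1 then provides $P_{k+1}$. This problem gives the same report as $P_k$ at the $k$th query. By the definition of a scheme, the next query and its report for $P_{k+1}$ lie in $\mathcal T_{k+1}$.

By (ii), $D_{k+1}\ge\gamma\kappa_k(Y_k+D_k^2)$. If $\|x_{k+1}-x_k^*\|\le\gamma_1D_k$, the new query is the next anchor, and (iii) gives $Y_{k+1}\ge\gamma\kappa_kD_k^2$. Otherwise (i) gives $D_{k+1}\ge\gamma_1D_k/2$. In both cases $Y_{k+1}+D_{k+1}^2\ge\gamma\kappa_kD_k^2$, and hence

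$$D_{k+2}\ge\gamma\,\kappa_k\kappa_{k+1}D_k^2 .$$

So $\ell_k=\log(1/D_k)$ satisfies $\ell_{k+2}\le2\ell_k+C(k+1)$, which gives $\ell_k\le C\,2^{k/2}$.

For the damped BDA, let $\mathcal T_k$ consist of the pairs that have $\mu=\mu_k$ and satisfy (9). The set $\mathcal T_0$ contains the point of the central path of the base problem with parameter $\mu_0$, which is nonzero by (16).

For problems in $\mathcal P$, the function $G(\cdot,\mu)$ is strictly convex. A query with a small gradient $g$ must therefore be $X(g,\mu)$, so (9) implies that it is centered. The constants in §§3–4 are uniform over $\mathcal P$ for small $\eta$, because the derivative bounds are uniform and $J^*$, $\sigma^*$, $N$, and $P$ stay close to their base values. Theorem 4.1 now shows that the tests are preserved and that $E_k\le C\mu_k$. For small $\mu_0$, this is the stated bound. □

### 5.5. Discussion.

Both lower bounds come from a single restriction: the Hessian of the Lagrangian is seen only at the multipliers that the subproblem returns. By (16), these multipliers depend on $\varphi(x)/\mu$, which the master cannot predict accurately when $\mu$ is small. Increasing $\mu$ makes them predictable, but it also moves the central path away from the minimizer.

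An SIPM avoids this conflict because it chooses its own multipliers. For the same reason, the bounds do not apply to a method that evaluates Hessians at other multipliers, or that receives the constraint Hessians separately. Nor do they cover subproblems other than (4).

## 6. Conclusions.

Under A.1–A.4, a BDA that solves its subproblems exactly can converge superlinearly without the SLICQ. Damping one component of the Newton step gives R-order $\sqrt2$ from a centered start, and no one-point scheme can guarantee more. Quadratic convergence, which is available to BDAs under the SLICQ and to SIPMs without it, cannot be guaranteed by any deterministic method based on the reports of §5.1.

For methods with memory, our results place the best order between $\sqrt2$ and $2\cos(\pi/9)$, and we have not closed this gap. We also do not know whether order $\sqrt2$ can be reached without the mixed derivative $\partial_\mu\nabla_xG$.
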